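# How Fast Should a Policy Commit? Optimal Rates for Policy Updates of Bounded Speed

Claude

*Autonomous unpublished manuscript*

**Abstract.** A policy update must make non-greedy actions unlikely, and must bring them back when the greedy action changes. Laroche and Tachet des Combes (2022) assess these two abilities separately, as convergence rate and unlearning speed. We ask what worst-case rate they allow together when logits move by at most $\eta$ per step. For updates that see only the greedy action, as cross-entropy updates do, the optimal error after $t$ steps is $\exp(-\sqrt{2\eta t\log(1/\gamma)})$, up to a polynomial factor. With $A$ actions, requiring monotone improvement multiplies the optimal running time by exactly $A-1$, asymptotically. A simple memoryless update attains this monotone optimum. A root-exponential barrier also holds for order-preserving memoryless updates that see the action values. Finally, the modified cross-entropy update, which unlearns quickly with two actions, can need exponential time with three.

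## 1 INTRODUCTION

Laroche and Tachet des Combes (2022) observed that policy gradient updates take as long to reverse a decision as they spent acquiring it. In their *domino setting*, where each reversal waits for the previous one, this delay compounds exponentially. They proposed two cross-entropy updates toward the greedy action, both of which reverse a binary decision in logarithmic time. The second is monotone, and converges at the asymptotic rate $\mathcal O(t^{-1})$ on each MDP with a unique optimal policy.

These updates unlearn quickly because they commit slowly: a rejected action keeps a probability of order $1/t$. Faster commitment would improve the rate on a bandit and make every domino slower to fall. We ask: **how fast should a policy commit, and what is the best worst-case rate that results?**

A heuristic suggests the answer. Let $\lambda=\log(1/\gamma)$. To reach error $e^{-x}$, a policy must give rejected actions a probability of about $e^{-x}$. If logits move by at most $\eta$ per step, a reversal then takes $x/\eta$ steps. One round of reversals reduces the error by a factor $\gamma$. Hence $dx/dt=\eta\lambda/x$, that is, $x=\sqrt{2\eta\lambda t}$.

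An update might evade this calculation by postponing commitment, by using its history, or by committing more slowly when values are close. We prove that the heuristic gives the exact exponent for updates that see only greedy actions, whatever their memory. We also prove that it gives the right order for order-preserving memoryless updates, whatever their use of the values.

Our contributions are the following:

- We determine the minimax rate of greedy updates up to a polynomial factor.
- We determine the exact exponent for monotone greedy updates, and attain it with a new memoryless update.
- We prove a root-exponential lower bound for memoryless updates that use value gaps.
- We show that the modified cross-entropy update suffers an exponential domino effect in an MDP with bounded rewards.

All proofs are in Appendix A.

## 2 FAMILIES OF POLICY UPDATES

Fix a discount factor $\gamma\in(0,1)$ and a number of actions $A\ge2$. Write $\lambda=\log(1/\gamma)$ and $H=1/(1-\gamma)$. We consider all finite MDPs with rewards in $[-1,0]$. The initial policy $\pi_0$ is uniform, and $v_t,q_t$ are the exact values of $\pi_t$. At time $t$, each state $s$ receives a *label* $g_t(s)\in\arg\max_a q_t(s,a)$.

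An *update* $U$ is a deterministic rule, the same in every state, that computes $\pi_{t+1}(\cdot|s)$ from $(q_j(s,\cdot),g_j(s))_{j\le t}$. In the notation of Laroche and Tachet des Combes, this corresponds to uniform state weights $d$. The rule may depend on $\gamma$ and $A$. Its worst-case error is

$$E_U(t)\doteq\sup\|v_\star-v_t\|_\infty ,$$

where the supremum is over MDPs and over the choice of labels among tied actions.

For positive distributions $\pi,\pi'$ on the actions, let

$$\operatorname{dist}(\pi,\pi')\doteq\max_a\log\frac{\pi'(a)}{\pi(a)}-\min_a\log\frac{\pi'(a)}{\pi(a)} .$$

This is Hilbert's projective metric. It equals the largest change in a difference of two logits. An update has *speed* $\eta$ if its policies are positive and each step has length at most $\eta$ in this metric. In that case

$$e^{-\eta}\le\pi_{t+1}(a|s)/\pi_t(a|s)\le e^{\eta}.\tag{1}$$

Our lower bounds for classes of updates use only (1). Softmax policy gradient, natural policy gradient and both cross-entropy updates have bounded speed at constant learning rates. The direct parametrization does not, since it can revive an action of probability zero.

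### 2.1 Greedy updates: $U_{\rm CE}$ and $U_{\rm MCE}$

An update is *greedy* if it depends only on the sequence of labels. A greedy update is *monotone* if $\pi_{t+1}(a|s)\le\pi_t(a|s)$ for all $a\ne g_t(s)$. This is equivalent to having a nonnegative advantage for every value vector maximized at the label.

We drop $s$ from the notation when possible. With learning rate $w$, the cross-entropy update $U_{\rm CE}$ adds $w(\mathbb 1_{a=g}-\pi(a))$ to each logit. It is greedy and has speed $2w$. Up to a common shift of the logits, the modified update $U_{\rm MCE}$ changes only the logit of the label:

$$\theta'_g=\theta_g+\eta\,(1-\pi(g)),\qquad \eta=wA/(A-1).\tag{2}$$

It is greedy and monotone, and has speed $\eta$.

### 2.2 Regular memoryless updates

An update is *memoryless* if $\pi_{t+1}(\cdot|s)$ is a fixed function of $\pi_t(\cdot|s)$, $q_t(s,\cdot)$ and $g_t(s)$. Some regularity is needed to keep such a rule from storing its history in the digits of $\pi_t$.

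Let $A=2$, and break ties toward $a_1$. Set $\phi=\log(\pi(a_2)/\pi(a_1))$, and define the *gap* $\Delta=q(a_2)-q(a_1)$. A memoryless update is *regular* if it has the form $\phi'=F(\phi,\Delta)$, where

- $F$ is nondecreasing in both arguments;
- $F(-\phi,-\Delta)=-F(\phi,\Delta)$ for $\Delta\ne0$.

Continuity is not required. Natural policy gradient is regular. So are softmax policy gradient, $U_{\rm CE}$ and $U_{\rm MCE}$ at small enough learning rates.

### 2.3 Square-root update: $U_{\rm SQ}$

Call $x(a)=\log(1/\pi(a))$ the *depth* of action $a$. Adding $\eta$ to the logit of the label would increase every other depth by

$$\ell=\log\big(1+(e^\eta-1)\pi(g)\big).$$

We propose to take this step with a cap on the growth of the squared depth:

$$x'(a)\doteq\min\Big\{x(a)+\ell,\ \sqrt{x(a)^2+\delta}\Big\}\quad(a\ne g),\qquad \delta\doteq\frac{2\eta\lambda}{A-1}.\tag{3}$$

The label receives the remaining probability.

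The ratio $\pi'(a)/\pi(a)$ lies in $[e^{-\ell},1]$ for $a\neq g$, and therefore in $[1,e^{\eta-\ell}]$ for $a=g$. So $U_{\rm SQ}$ is greedy, monotone and memoryless, and has speed $\eta$.

It is also regular when $A=2$. Indeed, it maps the probability $y$ of the other action to
$$\max\Big\{\frac{y}{1+(e^\eta-1)(1-y)},\ \exp\big(-\sqrt{\log^2y+\delta}\big)\Big\},$$
which is increasing in $y$ and at most $y$.

### 2.4 Related updates and rates

At a constant learning rate, natural policy gradient has worst-case error $\mathcal O(1/t)$ (Agarwal et al., 2021). Barua and Khodadadian (2026) show that this order is tight for it in finite horizon. Linear rates at constant learning rates depend on the instance (Liu et al., 2024). Other linear guarantees use growing or adaptive learning rates, with no bound on the speed (Xiao, 2022; Johnson et al., 2023; Nanda and Chen, 2026).

The closest lower bounds we know are those of Johnson et al. (2023). They use a chain MDP to show that policy mirror descent cannot beat $\gamma^t$, and they show that natural policy gradient needs adaptive learning rates to reach that rate. Our bounds exclude every linear rate for whole classes of updates, and identify the rate that replaces it. Li et al. (2021) prove an exponential-time lower bound for softmax policy gradient, and Cai et al. (2024) relate slow forgetting to slow convergence in games.

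Condition (1) is a hard version of the ratio constraint behind PPO (Schulman et al., 2017). The phased updates in Appendix A.3 combine three classical ideas: conservative policy iteration (Kakade and Langford, 2002), probability floors for tracking a changing target (Herbster and Warmuth, 1998), and action elimination (MacQueen, 1967). Our hard instances build on the chain and domino settings of Laroche and Tachet des Combes.

## 3 THEORETICAL ANALYSIS

Table 1 summarizes the results. Asymptotic notation refers to $t\to\infty$, with constants depending only on $\gamma$, $\eta$ and $A$.

| Updates of speed $\eta$ | Best worst-case error | Section |
|---|---|---|
| Greedy | $\exp\big(-(1+o(1))\sqrt{2\eta\lambda t}\big)$ | 3.1 |
| Greedy and monotone | $\exp\big(-(1+o(1))\sqrt{2\eta\lambda t/(A-1)}\big)$ | 3.2 |
| Regular memoryless, $A=2$ | $\exp\big(-\Theta(\sqrt{t})\big)$ | 3.3 |
| Using both gaps and memory | $\exp(-\Omega(t))$ | 3.3 |
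| $U_{\rm MCE}$, $A\ge3$ | $\Omega\big(t^{-\lambda/\log(5/4)}\big)$ | 3.4 |

*Table 1: The first three rows are two-sided. The fourth is an upper bound and the fifth a lower bound.*

### 3.1 Optimal rate of greedy updates

**Theorem 1 (Greedy updates).**

*(i) Every greedy update of speed $\eta$ satisfies $E_U(t)=\Omega\big(t^{-1}e^{-\sqrt{2\eta\lambda t}}\big)$. For each $t$, one MDP with $\mathcal O(\sqrt t)$ states witnesses this bound for all such updates and all tie-breaking rules.*

*(ii) Some greedy update of speed $\eta$ satisfies $E_U(t)=\mathcal O\big(t^{3/2}e^{-\sqrt{2\eta\lambda t}}\big)$.*

The optimal number of steps to reach error $\epsilon$ is therefore

$$(1+o(1))\,\frac{\log^2(1/\epsilon)}{2\eta\log(1/\gamma)}\qquad(\epsilon\to0).$$

The constant in (i) does not depend on the update, so knowing $t$ in advance does not help. With two actions, the same proof covers every rule that is invariant under increasing affine maps of each vector $q_j(s,\cdot)$. Rules based on advantages normalized within each state are of this kind.

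The hard instance adds a reference state to a chain of dominoes. Until a domino falls, it receives the same labels as the reference state, and so has the same policy. The rewards ensure that it cannot fall until the reference state is committed. It therefore falls only when it is itself committed to the wrong action.

### 3.2 The price of monotonicity

**Theorem 2 (Monotone greedy updates).**

*(i) Every monotone greedy update of speed $\eta$ satisfies $E_U(t)=\Omega\big(t^{-1}e^{-\sqrt{2\eta\lambda t/(A-1)}}\big)$.*

*(ii) The square-root update satisfies*
$$E_{U_{\rm SQ}}(t)=\exp\Big(-(1+o(1))\sqrt{2\eta\lambda t/(A-1)}\Big).$$

Monotonicity thus costs a factor $A-1$ in running time. A monotone update can raise only the label, and the label may cycle among $A-1$ equally good, equally unlikely actions. Part (i) uses such ties.

Part (ii) needs no assumption on action gaps or on uniqueness of the optimal policy. With two actions, $U_{\rm SQ}$ has the optimal exponent among all greedy updates. After $n$ identical labels, its rejected action has depth of order $\sqrt n$. So this optimal update unlearns more slowly than cross-entropy, which needs order $\log n$ steps, and faster than policy gradient, which needs at least $n$.

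### 3.3 Using the value gaps

A rule that sees the gaps can hesitate when they are small. The reference state no longer controls such a rule, but the barrier remains.

**Theorem 3 (Regular memoryless updates).** *Let $A=2$. Every regular memoryless update of speed $\eta$ satisfies*
$$E_U(t)\ge\exp\Big(-(2+2\sqrt2)\sqrt{\eta\lambda t}-\mathcal O(\log^2t)\Big).$$
*The bound is witnessed by deterministic chains.*

The proof adapts the chain to the update. If the update commits slowly at some gap, one extra state doubles the delay. If it commits quickly, a row of dominoes does. Since $U_{\rm SQ}$ is regular, the order $\sqrt{\eta\lambda t}$ is exact for this class.

The restrictions in Theorems 1 and 3 cannot both be dropped, because gaps and memory together allow action elimination.

**Proposition 4 (Gaps and memory).** *Let $m=\lceil\log(8AH)/\eta\rceil$. Some update of speed $\eta$ satisfies $E_U(t)\le H\big(1-\frac1{4H}\big)^{\lfloor t/m\rfloor}$.*

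### 3.4 Domino effect for $U_{\rm MCE}$

The unlearning analysis of Laroche and Tachet des Combes concerns two actions. With three, the label may alternate between two of them. Neither then approaches probability one, so the increments in (2) do not vanish. The depth of the third action grows linearly.

**Theorem 5 (Exponential time for $U_{\rm MCE}$).** *Let $A\ge3$. There is $b>0$, depending only on $\eta$, with the following property. For all $n\geq1$ and $\gamma$, some deterministic MDP with $n+1$ nonterminal states, each with a unique optimal action, satisfies*
$$\|v_\star-v_t\|_\infty\ge b\gamma^n/2\qquad\text{for all }t\le(5/4)^{n-1}$$
*under $U_{\rm MCE}$ with alternating tie-breaking. A larger MDP gives the same bound under every tie-breaking rule. In particular, $E_{U_{\rm MCE}}(t)=\Omega(t^{-\lambda/\log(5/4)})$.*

With $\gamma=1-1/n$, the error stays above a constant for a time exponential in $n$. For $\gamma>4/5$, the known asymptotic rate $\mathcal O(t^{-1})$ cannot hold uniformly over MDPs. At $\gamma=0.99$, the worst-case error is $\Omega(t^{-0.046})$.

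## 4 CONCLUSION

Under a bound on speed, convergence rate and unlearning speed are governed by the same quantity, the depth of rejected actions. For greedy updates the optimal depth grows like $\sqrt t$. We found the exact resulting exponent with and without monotonicity, and showed that regular memoryless rules can improve it by at most a constant factor.

Our results assume an exact critic, tabular policies and equal treatment of all states, and we ran no experiments. We have not determined the best constant in Theorem 3 or the exact worst-case rate of $U_{\rm MCE}$.

## A THEORY

### A.1 Notations and preliminaries

The *loss* is $u_t=v_\star-v_t$, and $\varepsilon_t=\|u_t\|_\infty\le H$. We use two standard facts. First, $0\le q_\star-q_t\le\gamma\varepsilon_t$, so

$$v_\star(s)-q_t(s,g_t(s))\le\gamma\varepsilon_t.\tag{4}$$

Second, suppose that $g$ is greedy for $q_\pi$, and that $\pi'(a|s)\le\pi(a|s)$ for all $s$ and all $a\ne g(s)$. The policy improvement theorem gives

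$$v_{\pi'}(s)\ge\sum_a\pi'(a|s)q_\pi(s,a)\ge v_\pi(s).\tag{5}$$

An *exit of cost $c$* is an action with reward $-c$ that leads to a terminal state of value zero. All other actions in our constructions have reward zero. We always have $v_\star=0$, so $u_t=-v_t$.

In the *reference state* $z$, action $a_1$ is an exit of cost $0$ and the others are exits of cost $1$. Its label is always $a_1$, and its loss is $p_t\doteq1-\pi_t(a_1|z)$.

### A.2 Lower bounds for greedy updates (Sections 3.1 and 3.2)

**Proof of Theorems 1(i) and 2(i).** Let $n\ge2$ and $\rho=\gamma(1-1/n)$. The states are $z,s_1,\dots,s_n$ and a terminal state $s_0$. In $s_k$:

- $a_1$ is an exit of cost $c_k=\rho^k\big(1-\frac k{2n}\big)$;
- $a_2$ leads to $s_{k-1}$ with probability $1-1/n$, and to $z$ with probability $1/n$.

For Theorem 1(i), the other actions are exits of cost $1$, and we set $\sigma=\eta$. For Theorem 2(i), they are copies of $a_2$, and we set $\sigma=\eta/(A-1)$. In that case, whenever $a_2$ is greedy, the label is the next of $a_2,\dots,a_A$ in cyclic order.

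Let $y_k(t)=1-\pi_t(a_1|s_k)$. In both cases,

$$y_k(t+j)\le e^{\eta+\sigma j}\,y_k(t).\tag{6}$$

In the first case this follows from (1). In the second, each of $a_2,\dots,a_A$ gains probability only when it is the label, which happens at most $\lceil j/(A-1)\rceil$ times in $j$ steps.

Let $\tau_k$ be the first time $a_2$ maximizes $q_t(s_k,\cdot)$. Before that time the label of $s_k$ is $a_1$. Since the update is greedy,

$$y_k(t)=p_t\qquad\text{for }t\le\tau_k.\tag{7}$$

If $\tau_k<\infty$, then at $t=\tau_k$ we have $\rho u_t(s_{k-1})+\gamma p_t/n\le c_k$. For $k\ge2$ we also have $u_t(s_{k-1})\ge(1-y_{k-1}(t))c_{k-1}$. Bounding each of the two nonnegative terms by $c_k$ gives

$$p_{\tau_k}\le n\gamma^{k-1},\qquad y_{k-1}(\tau_k)\ge\frac1{2n}\quad(k\ge2).\tag{8}$$

Set $L_k=(k-2)\lambda-\log(2n^2)-\eta$. Suppose that $L_k>0$ and $\tau_k<\infty$. Then $k>2$ and $n\gamma^{k-1}<1/(2n)$, so $y_{k-1}(\tau_k)\ne p_{\tau_k}$. By (7), this forces $\tau_{k-1}<\tau_k$. Now (6), (7) and (8) give

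$$\frac1{2n}\le e^{\eta+\sigma(\tau_k-\tau_{k-1})}p_{\tau_{k-1}}\le e^{\eta+\sigma(\tau_k-\tau_{k-1})}\,n\gamma^{k-2}.$$

Equivalently, $\sigma(\tau_k-\tau_{k-1})\ge L_k$. If $L_n>0$, summing downward from $k=n$ yields

$$\sigma\tau_n\ge\sum_{j\ge0}(L_n-j\lambda)_+\ge\frac{L_n^2}{2\lambda}.$$

This also holds when $\tau_n=\infty$.

Given $t\ge1$, take the least $n\ge2$ with $(n-2)\lambda-\log(2n^2)-\eta>\sqrt{2\sigma\lambda t}$. Then $n\ge3$, $n=\mathcal O(\sqrt t)$ and $\tau_n>t$. So $a_1$ is greedy in $s_n$ at time $t$. Using $(1-1/n)^n\ge1/4$ and the minimality of $n$,

$$u_t(s_n)\ge c_n\ge\frac{\gamma^n}8\ge\frac{\gamma^3e^{-\eta}}{16n^2}\,e^{-\sqrt{2\sigma\lambda t}}.\qquad\blacksquare$$

### A.3 Phased updates (Sections 3.1 and 3.3)

Let $\pi^{(0)}$ be uniform. Phase $k\ge1$ lasts $m_k$ steps and moves from $\pi^{(k-1)}$ to $\pi^{(k)}$. In each state, let $g$ and $q$ be the label and the action values at the start of the phase, and let $G(a)=q(g)-q(a)\in[0,H]$. For a factor $\kappa_k\in(0,1)$ and floors $f_k(a)\le\pi^{(k-1)}(a)$, set

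$$\pi^{(k)}(a)=\max\{\kappa_k\pi^{(k-1)}(a),\ f_k(a)\}\qquad(a\ne g).$$

The label receives the remaining probability. The distance between the two policies is at most $\log\big(1/(\kappa_k\pi^{(k-1)}(g))\big)$. By Lemma 6 below, we can follow the straight segment between them at speed $\eta$, provided that

$$\eta m_k\ge\log\frac1{\kappa_k\pi^{(k-1)}(g)}.\tag{9}$$

By (5), every policy in the phase is at least as good as $\pi^{(k-1)}$. Also by (5),

$$
\begin{aligned}
v_\star-v_{\pi^{(k)}}&\le v_\star-q(g)+\sum_a\pi^{(k)}(a)G(a)\\
&\le(1-\kappa_k)(v_\star-q(g))+\kappa_k(v_\star-v_{\pi^{(k-1)}})+\sum_af_k(a)G(a).
\end{aligned}
$$

Write $\varepsilon^{(k)}$ for the error of $\pi^{(k)}$. With (4), we obtain

$$\varepsilon^{(k)}\le\big(\gamma+(1-\gamma)\kappa_k\big)\varepsilon^{(k-1)}+\max_s\sum_af_k(a)G(a).\tag{10}$$

**Proof of Theorem 1(ii).** Choose

$$\kappa_k=\gamma/k,\qquad f_k(a)=\gamma^k/A,\qquad m_k=\lceil(k\lambda+\log(Ak))/\eta\rceil.$$

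This update is greedy. By induction, every entry of $\pi^{(k)}$ is at least $\gamma^k/A$. So the floors are admissible and (9) holds. Inequality (10) gives $\varepsilon^{(k)}\le\gamma(1+1/k)\varepsilon^{(k-1)}+H\gamma^k$, and hence $\varepsilon^{(k)}\le H(k+1)^2\gamma^k$.

Suppose that $m_1+\dots+m_{k-1}\le t<m_1+\dots+m_k$. The first inequality gives $k=\mathcal O(\sqrt t)$. The second gives

$$2\eta\lambda t\le\lambda^2k(k+1)+2\lambda k(\log(Ak)+\eta)\le\big(\lambda k+\lambda/2+\log(Ak)+\eta\big)^2.$$

Thus $\gamma^k=\mathcal O(ke^{-\sqrt{2\eta\lambda t}})$. The claim follows from $\varepsilon_t\le\varepsilon^{(k-1)}\le Hk^2\gamma^{k-1}$. $\blacksquare$

**Proof of Proposition 4.** Let $\kappa_k=1/2$, $m_k=m$ and $\bar\varepsilon_k=H(1-\frac1{4H})^k$. At the start of phase $k$, permanently *eliminate* each action with $G(a)>\bar\varepsilon_{k-1}$. Give eliminated actions the floor $0$, and the others the floor $1/(4AH)$. Surviving actions keep at least this probability, so the floors are admissible.

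If $\varepsilon^{(k-1)}\le\bar\varepsilon_{k-1}$, then (10) gives
$$\varepsilon^{(k)}\le\Big(1-\frac1{2H}+\frac1{4H}\Big)\bar\varepsilon_{k-1}=\bar\varepsilon_k.$$
An action eliminated in phase $k$ satisfies $q_\star(a)\le q(a)+\gamma\bar\varepsilon_{k-1}<q(g)$. Since values are nondecreasing from phase to phase, it is never again the label at the start of a phase. That label therefore always has probability at least $1/(4AH)$, and (9) holds. $\blacksquare$

### A.4 Rate of the square-root update (Section 3.2)

**Proof of Theorem 2(ii).** The lower bound is part (i). For the upper bound, let $r_t=\sqrt{\delta t}$. Fix $\beta\in(0,1)$, and set $\alpha=\beta^4$ and $\mu=\lambda/\beta^3$. We show by induction that

$$\varepsilon_t\le Ke^{-\alpha r_t},$$

for some $K\ge H/\gamma$ that does not depend on the MDP or on tie-breaking. Letting $\beta\to1$ then proves the theorem.

Assume the bound at all times before $t\geq1$, and fix a state. For each action $a$, let $j_a$ be the last time before $t$ at which $a$ was the label, with $j_a=0$ if there is none. Then

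$$v_\star-q_t(a)\le\gamma Ke^{-\alpha r_{j_a}}.$$

If $a$ has been the label, this follows from (4), because $q_t\ge q_{j_a}$ by (5). Otherwise it follows from $\gamma K\ge H$. With $h_a=r_t-r_{j_a}\in(0,r_t]$, we get

$$u_t\le Ke^{-\alpha r_t}\sum_a\pi_t(a)\,e^{\alpha h_a-\lambda}.\tag{11}$$

Actions with $h_a\le\mu$ contribute at most $e^{\alpha\mu-\lambda}=e^{-(1-\beta)\lambda}<1$ to the sum.

Consider an action with $h_a>\mu$. Since $r_t^2-r_{j_a}^2=h_a(2r_t-h_a)$, Lemma 7 below gives $x_t(a)^2\ge\beta^2h_a^2+\psi_t(h_a)$, where

$$\psi_t(h)=\beta h(2r_t-h)-\beta^2h^2-2\lambda r_t/\beta-C.$$

This function is concave, and

$$\psi_t(\mu)=2\lambda(\beta^{-2}-\beta^{-1})r_t-\mathcal O(1),\qquad\psi_t(r_t)=(\beta-\beta^2)r_t^2-\mathcal O(r_t).$$

Its minimum $\omega_t$ on $[\mu,r_t]$ therefore tends to infinity. Once $\omega_t\ge0$, we have both $x_t(a)\ge\beta h_a$ and $x_t(a)\ge\sqrt{\omega_t}$. Hence

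$$x_t(a)-\alpha h_a\ge(1-\beta^3)x_t(a)\ge(1-\beta^3)\sqrt{\omega_t}.$$

These actions contribute at most $Ae^{-(1-\beta^3)\sqrt{\omega_t}}$ in total.

The sum in (11) is thus at most $1$ for all $t\ge t_0$, where $t_0$ depends only on $\beta,\gamma,\eta$ and $A$. Taking $K=He^{\alpha r_{t_0}}/\gamma$ covers the earlier times and completes the induction. $\blacksquare$

### A.5 Lower bound for memoryless updates (Section 3.3)

**Proof of Theorem 3.** For $\Delta>0$, define $\phi^\Delta_0=0$ and $\phi^\Delta_{j+1}=F(\phi^\Delta_j,\Delta)$. Regularity gives $F(0,\Delta)\ge F(0,-\Delta)=-F(0,\Delta)$. So $\phi_1^\Delta\ge0$, and the sequence $(\phi_j^\Delta)$ is nondecreasing. Induction gives two comparisons:

- (a) A state whose gap is at most $-\Delta$ at all times before $t$ has $\phi_t\le-\phi^\Delta_t\le0$.
- (b) A state with $\phi_\tau\le0$, whose gap is at most $\Delta$ from time $\tau$ on, has $\phi_{\tau+j}\le\phi^\Delta_j$.

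A *chain* has states $s_1,\dots,s_n$ and a terminal state $s_0$. In $s_k$, action $a_1$ is an exit of cost $c_k\in(0,1]$, and $a_2$ leads to $s_{k-1}$. With $y=\pi_t(a_2|s_k)$, the loss and the gap of $s_k$ are

$$u_t(s_k)=(1-y)c_k+y\gamma u_t(s_{k-1}),\qquad\Delta_t(s_k)=c_k-\gamma u_t(s_{k-1})\le c_k.$$

Appending states does not affect the earlier ones. Call $(b,\tau)$ *attainable* if the last state of some chain has loss at least $b$ at all times $t\le\tau$. Necessarily $b\le1$.

Suppose that $(b,\tau)$ is attainable, with $b>0$ and $\tau\ge1$. Set

$$m=\big\lceil\sqrt{\eta\tau/\lambda}\,\big\rceil,\qquad h=\lceil\tau/m\rceil,\qquad D=\eta h+\log(4m),\qquad\Delta=\frac{b\gamma^m}{4m}.$$

We claim that $(b',2\tau)$ is attainable for $b'=\Delta e^{-D}/2$.

*Slow commitment: $\phi^\Delta_\tau\le D$.* Append one state of cost $\Delta$. Its gap is at most $\Delta-\gamma b\le-\Delta$ through time $\tau$, and at most $\Delta$ at all times. By (a) and (b), it has $\phi_t\le D$ through time $2\tau$. Its loss is then at least $\Delta/(1+e^D)\ge b'$.

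*Fast commitment: $\phi^\Delta_\tau>D$.* Append $m$ states, the $j$-th of cost $c'_j=b\gamma^j\big(1-\frac j{2m}\big)$. We prove two statements about the $j$-th new state:

- $(P_j)$: its gap is at most $-\Delta$ through time $\tau+(j-1)h$.
- $(Q_j)$: its loss is at least $\big(1-\frac1{4m}\big)c'_j$ through time $\tau+jh$.

Statement $(P_1)$ holds because $c'_1-\gamma b=-\gamma b/(2m)\le-\Delta$.

Assume $(P_j)$. Through time $\tau+(j-1)h$ the gap is negative, so the loss is at least $c_j'$. At that time, (a) gives $y\le e^{-D}$. By (1), $y\le e^{\eta h-D}=1/(4m)$ during the next $h$ steps. This proves $(Q_j)$.

Assume $(Q_j)$ with $j<m$. Through time $\tau+jh$, the gap of the next state is at most

$$c'_{j+1}-\gamma c'_j+\frac{\gamma c'_j}{4m}\le-\frac{b\gamma^{j+1}}{4m}\le-\Delta.$$

This proves $(P_{j+1})$. Finally, $(Q_m)$ gives a loss of at least $\frac38b\gamma^m\ge b'$ through time $\tau+mh\ge2\tau$. The claim holds in both cases.

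The price of doubling the delay is

$$\log(b/b')=\lambda m+\eta h+\log(32m^2)\le2\sqrt{\eta\lambda\tau}+\lambda+\eta+\log(32m^2).$$

By (1), a single state of cost $1$ attains $(e^{-\eta}/2,1)$. Apply the claim successively with $\tau=\lceil t/2^i\rceil$, for $i=\lceil\log_2t\rceil,\dots,1$. This is possible because $2\lceil t/2^i\rceil\ge\lceil t/2^{i-1}\rceil$. We reach an attainable pair $(b,t)$ with

$$\log(1/b)\le2\sqrt{\eta\lambda t}\sum_{i\ge1}2^{-i/2}+\mathcal O(\log^2t)=(2+2\sqrt2)\sqrt{\eta\lambda t}+\mathcal O(\log^2t).\qquad\blacksquare$$

### A.6 Domino proof (Section 3.4)

**Proof of Theorem 5.** Set

$$B_k=1+\frac{4(k+6)\log2}{\eta},\qquad b=\tfrac12e^{-\eta(B_1+1)},\qquad c_k=b\gamma^k\,\frac{1+2^{-k}}2.$$

The nonterminal states are $z,s_1,\dots,s_n$. In $s_k$, both $a_1$ and $a_2$ are exits of cost $c_k$. Action $a_3$ leads to $s_{k-1}$, or to $z$ when $k=1$. Any other action is an exit of cost $1$. The unique optimal action in $s_k$ is $a_3$.

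Let $y_k(t)=\pi_t(a_3|s_k)$, and let $\tau_k$ be the first time $a_3$ maximizes $q_t(s_k,\cdot)$. Before $\tau_k$, the label of $s_k$ alternates between $a_1$ and $a_2$.

Two consecutive steps of (2) with distinct labels $g,g'\in\{a_1,a_2\}$ increase $\theta_{a_1}+\theta_{a_2}$ by

$$\eta\big(1-\pi_t(g)+1-\pi_{t+1}(g')\big)\ge\eta\big(1-\pi_t(g)+\pi_{t+1}(g)\big)\ge\eta.$$

All logits start at zero, and $\theta_{a_3}$ stays there. So, when $\tau_k<\infty$,

$$y_k(\tau_k)\le e^{-\max(\theta_{a_1},\theta_{a_2})}\le e^{-\eta(\tau_k-1)/4}.\tag{12}$$

For $t\le B_1+1$, (1) gives $\gamma p_t\ge\gamma e^{-\eta t}/2\ge\gamma b>c_1$. Hence $\tau_1>B_1+1$.

Suppose that $\tau_{k+1}<\infty$. At that time, $\gamma u(s_k)\le c_{k+1}<\gamma c_k$. Since $u(s_k)\ge c_k$ before $\tau_k$, we have $\tau_k\le\tau_{k+1}$. Since $u(s_k)\ge(1-y_k)c_k$ at all times,

$$y_k(\tau_{k+1})\ge1-\frac{c_{k+1}}{\gamma c_k}>2^{-k-2}.$$

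Together with (1) and (12), this gives

$$\tau_{k+1}-\tau_k\ge\frac{\tau_k-1}4-\frac{(k+2)\log2}\eta,$$

which is the same as $\tau_{k+1}-B_{k+1}\ge\frac54(\tau_k-B_k)$. Therefore $\tau_n>(5/4)^{n-1}$. Before $\tau_n$, we have $u_t(s_n)\ge c_n\ge b\gamma^n/2$. Taking $n=1+\lceil\log t/\log(5/4)\rceil$ gives the bound on $E_{U_{\rm MCE}}$.

*Removing the ties.* Let $N=1+\lfloor(5/4)^{n-1}\rfloor$. Add states $z_1,\dots,z_N$, with $z_0$ terminal. In $z_j$, action $a_1$ leads to $z_{j-1}$, and the others are exits of cost $\gamma^j$. By induction on $j$, action $a_1$ is always uniquely greedy in $z_j$, and

$$u_t(z_j)=\gamma^j\big(1-(1-p_t)^j\big).$$

The numbers $1-p_t$ are distinct and lie in $(0,1)$. The polynomials $1-X^j$, for $1\le j\le N$, span the polynomials of degree at most $N$ that vanish at $1$. By interpolation, there are reals $\nu_j$ with $\sum_j\nu_ju_t(z_j)=(-1)^t$ for $0\le t<N$.

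Take a small $\xi>0$. In every $s_k$, redirect $a_1$ to $z_j$ with probability $\xi\max(-\nu_j,0)$, and $a_2$ with probability $\xi\max(\nu_j,0)$. Keep their rewards, and let them terminate otherwise. Then

$$q_t(s_k,a_1)-q_t(s_k,a_2)=\gamma\xi(-1)^t\qquad(t<N),$$

so the alternation is forced.

The values of these two actions decrease by an amount that tends to zero with $\xi$, uniformly in $t$. The argument above compared costs through the strict inequalities $c_k<1$, $c_1<\gamma b$ and $c_{k+1}<(1-2^{-k-2})\gamma c_k$. All of them survive for small $\xi$. If $\tau_n<N$, that argument applies and gives $\tau_n>(5/4)^{n-1}$, a contradiction. $\blacksquare$

### A.7 Technical lemmas

**Lemma 6 (Segments are geodesics).** *The segment between two positive distributions $\pi,\pi'$ can be cut into $m$ pieces, each of length $\operatorname{dist}(\pi,\pi')/m$.*

**Proof.** This is a classical property of Hilbert's metric. Let $\pi_\alpha=(1-\alpha)\pi+\alpha\pi'$. For $\alpha<\alpha'$, the ratio $\pi_{\alpha'}(a)/\pi_\alpha(a)$ is an increasing function of $\pi'(a)/\pi(a)$. The same two actions therefore attain its maximum and minimum on every subsegment. So length is additive along the segment, and the claim follows by continuity. $\blacksquare$

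**Lemma 7 (Depth of rejected actions).** *Let $r_t=\sqrt{\delta t}$ and $\beta\in(0,1)$. There is $C$, depending only on $\beta,\gamma,\eta$ and $A$, such that the following holds under $U_{\rm SQ}$ for every sequence of labels. If $0\le j<t$ and $a$ is not the label at any time strictly between $j$ and $t$, then*

$$x_t(a)^2\ge\beta(r_t^2-r_j^2)-2\lambda r_t/\beta-C.$$

**Proof.** A squared depth grows by at most $\delta$ per step. So all depths up to time $t$ are at most $\log A+r_t$.

We first show that a deep label rises at almost full speed. As $\pi(g)\to0$, we have $\ell\to0$. The cap in (3) binds only on actions of depth at least $\delta/(2\ell)-\ell/2$, whose total probability tends to zero. The remaining actions other than $g$ have total probability $1-o(1)$. Each gives up the fraction $1-e^{-\ell}=(1+o(1))(e^\eta-1)\pi(g)$ of its probability. Thus $\pi'(g)/\pi(g)\to e^\eta$, uniformly in the other probabilities.

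We can therefore choose $R>\eta+\log A$ such that

$$x(g)>R\ \Longrightarrow\ x'(g)\le x(g)-\beta\eta,\qquad\text{and}\qquad\frac{A\delta}{R-\eta}\le(1-\beta)\beta\eta.$$

Call a step *deep* if $x(g)>R$. Let $N$ be the number of deep steps among the $W=t-j-1$ steps taken at times $j+1,\dots,t-1$. Consider the potential

$$\Psi=\sum_{a'}\big(x(a')-R+\eta\big)_+.$$

Some action always has depth at most $\log A$, so $0\le\Psi\le(A-1)r_t$. In any step, each term grows by at most $\delta/(R-\eta)$, because $x'-x\le\delta/x'$. In a deep step, the term of the label falls by at least $\beta\eta$. Hence $\beta\eta N\le(A-1)r_t+(1-\beta)\beta\eta W$. By the definition of $\delta$, this reads

$$\delta N\le2\lambda r_t/\beta+(1-\beta)\delta W.\tag{13}$$

The depth of $a$ is nondecreasing during these $W$ steps. A step that is not deep has $\ell\ge\ell_0\doteq\log(1+(e^\eta-1)e^{-R})$. Such a step either increases $x(a)^2$ by $\delta$, or increases $x(a)$ by at least $\ell_0$ from a value below $\delta/(2\ell_0)$. The second case occurs at most $C_0=1+\delta/(2\ell_0^2)$ times. Therefore

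$$x_t(a)^2\ge\delta(W-N-C_0).$$

The lemma follows from (13) and $\delta W=r_t^2-r_j^2-\delta$, with $C=\delta(C_0+1)$. $\blacksquare$
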